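# Thinning Geometrically Ergodic Reversible Markov Chains to Exact Random Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a reversible Harris ergodic Markov chain is geometrically ergodic if and only if its trajectory has a randomly chosen subsequence of positive density which is an exact random sample from the invariant distribution. Without reversibility, the corresponding condition is an $L^2$ spectral gap. The retained states can be given independent weights so that, after a finite burn-in, every state in the trajectory has conditional expected weight one. Ergodic sums are then Rao–Blackwellizations of weighted sums of independent draws. An integral test identifies the weight distributions which work for all such chains. For a reversible chain with known drift and minorization conditions and computable regeneration probabilities, the thinning can be simulated in finite expected time per draw. The results apply to random scan Gibbs samplers for two one-way random effects models, under the hyperparameter conditions of Johnson and Jones (2015).

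## 1 Introduction

Consider the one-way random effects model

$$
y_i\mid\theta_i,\gamma_i\overset{ind}{\sim}\mathrm N(\theta_i,\gamma_i^{-1}),\qquad
\theta_i\mid\mu,\lambda_\theta,\lambda_i\overset{ind}{\sim}\mathrm N(\mu,\lambda_\theta^{-1}\lambda_i^{-1}),\qquad i=1,\dots,K,
\tag{1}
$$

with independent proper priors $\mu\sim\mathrm N(m_0,s_0^{-1})$, $\lambda_\theta\sim\mathrm{Gamma}(a_1,b_1)$ and $\lambda_i\sim\mathrm{Gamma}(a_2,b_2)$. The $\gamma_i$ are either known or have independent $\mathrm{Gamma}(a_3,b_3)$ priors. At each step the random scan Gibbs sampler (RSGS) redraws one of the blocks $(\theta,\mu)$, $\lambda_\theta$, $\lambda$ and, if it is unknown, $\gamma$. The block is chosen with fixed positive selection probabilities. The sampler is reversible, and Johnson and Jones (2015) proved it geometrically ergodic when

$$
2a_1+K>2\quad\text{and, if }\gamma\text{ is unknown,}\quad a_3>1 .
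\tag{2}
$$

They concluded that its output deserves the same confidence as a random sample from the posterior, since both obey a central limit theorem under a second moment condition. We will see that the comparison can be taken literally.

Let $X_1,X_2,\dots$ be a Markov chain on a standard Borel space $\mathsf X$, with kernel $P$ and an arbitrary initial distribution. We always assume that it is Harris ergodic (aperiodic and positive Harris recurrent) with invariant distribution $\pi$. Write $\pi(g)=\int g\,d\pi$ and $\Pi g=\pi(g)$. The chain is *geometrically ergodic* if, for some $t<1$ and some $\pi$-a.e. finite function $G$,

$$
\|P^n(x,\cdot)-\pi\|_{TV}:=\sup_D|P^n(x,D)-\pi(D)|\le G(x)t^n .
$$

It has a *spectral gap* if $\|P^m-\Pi\|<1$ for some $m$, in the operator norm of $L^2(\pi)$. For reversible chains the two properties are equivalent (Roberts and Rosenthal, 1997; Roberts and Tweedie, 2001).

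An *exact thinning* is a sequence of random times $i_1<i_2<\cdots$ such that the states $Y_j=X_{i_j}$ are independent with distribution $\pi$. The times may depend on the whole trajectory and on auxiliary randomness. Let $N_n=\#\{j:i_j\le n\}$. The *density* of the thinning is the almost sure limit of $N_n/n$, when this exists.

A thinning describes the full output only if it represents all states equally. Let $H$ be a distribution on $(0,\infty)$ with mean one, and let $\Delta>0$. Suppose $\omega_1,\omega_2,\dots$ are independent draws from $H$, independent of $(Y_j)$. Set $A_{i_j}=\Delta\omega_j$, and set $A_i=0$ at all other times. We call the thinning *unbiased, with weight distribution $H$ and spacing $\Delta$,* if

$$
E[A_i\mid\mathcal G]=1(i\notin B),\qquad i\ge1,
\tag{3}
$$

for some $\sigma$-field $\mathcal G$ containing the whole trajectory and some almost surely finite, $\mathcal G$-measurable burn-in set $B$. In that case, simultaneously for all measurable $g$,

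$$
\sum_{i\le n,\ i\notin B}g(X_i)=E\Big[\Delta\sum_{j\le N_n}\omega_jg(Y_j)\ \Big|\ \mathcal G\Big].
\tag{4}
$$

The weights cannot be constant in general. The RSGS for (1) leaves $\lambda_\theta$ unchanged over arbitrarily long stretches, and an exact thinning retains at most one state from each stretch. Hence $H$ must have unbounded support. The right condition turns out to be

$$
\int_1^\infty\frac{-\log E[\omega\,1(\omega>t)]}{t^2}\,dt<\infty,\qquad \omega\sim H .
\tag{5}
$$

It holds for tails of order $\exp\{-t/(\log t)^{2}\}$ and fails for exponential tails.

We prove that an exact thinning of positive density exists if and only if the chain has a spectral gap. It can then be made unbiased for every $H$ satisfying (5). If $H$ violates (5), this is impossible even for a simple geometrically ergodic RSGS. For reversible chains we also give an algorithm which performs the thinning in finite expected time per draw, given drift and minorization conditions and the regeneration probabilities.

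Several lines of earlier work are related. Deterministic thinning leaves dependence behind and increases variance (Geyer, 1992; MacEachern and Berliner, 1994). Identity (4) gives a comparison of the same type in which the thinned sequence is exactly independent. Regeneration produces independent tours, but not independent draws from $\pi$ (Nummelin, 1984; Mykland et al., 1995). Lovász and Winkler (1998) obtained independent draws from finite chains by stopping rules, whereas our retained times are not stopping times.

The closest work concerns perfect simulation. Asmussen et al. (1992) studied when it is possible for regenerative processes, and Kendall (2004) showed that geometric ergodicity allows dominated coupling from the past in principle. Blanchet and Meng (2005) and Flegal and Herbei (2012) combined a mixture representation of $\pi$ (Hobert and Robert, 2004) with Bernoulli factories. That approach needs only drift and minorization, but its expected running time is in general infinite. Lee et al. (2014) obtained finite expected time for uniformly ergodic chains with an atom. For reversible chains we obtain it under geometric ergodicity, and Proposition 1 shows that reversibility cannot simply be dropped. To our knowledge, neither the characterization of the spectral gap nor a thinning with property (3) has appeared before.

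Section 2 gives the construction, the main results and the application to (1). Section 3 discusses their scope. Supporting calculations are in the appendices.

## 2 Exact Thinning and Random Scan Gibbs Samplers

We first construct the thinning from a drift condition which holds in both directions of time. We then determine which chains admit a thinning, how to simulate it, and which weights can be used.

### 2.1 Construction of the thinning

Suppose there are an integer $M\ge1$ and measurable functions $s,u\ge0$, with $q:=\pi(s)\pi(u)>0$, such that

$$
R(x,dy):=P^M(x,dy)-s(x)u(y)\pi(dy)\ge0\quad\text{for all }x.
\tag{6}
$$

Define $R^*$ by $\pi(dx)R(x,dy)=\pi(dy)R^*(y,dx)$. Suppose also that, for some $U:\mathsf X\to[1,\infty)$ and $0<\rho<1$,

$$
RU\le\rho U\quad\text{and}\quad R^*U\le\rho U\qquad\pi\text{-a.e.}
\tag{7}
$$

If $P$ is reversible and $s=u$, then $R^*=R$ and there is only one inequality to check.

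The *split chain* $(Z_i)$ has kernel $P^M$, and each step is marked according to which of the two parts of $P^M$ in (6) produced it. Steps produced by $s(x)u(y)\pi(dy)$ are *regenerations*. By Harris ergodicity they occur infinitely often. The strings of states between successive regenerations are called *tours*, and they are independent and identically distributed.

Rank the positions in a tour by decreasing value of $U$, breaking ties by time. Put

$$
w=2\left\lceil\frac{\log16}{\log(1/\rho)}\right\rceil ,
$$

and for $k\ge0$ let *layer $k$* consist of the positions with ranks $kw+1,\dots,(k+1)w$. For the two-sided stationary split chain, let $f_k(x)$ be the conditional probability that position $0$ is in layer $k$ of its tour, given $Z_0=x$. In appendix A we show that the mean tour length is $1/q$, that

$$
E\,\#\{\text{positions in layer }k\text{ of a tour whose state is in }D\}=\frac1q\int_Df_k\,d\pi ,
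\tag{8}
$$

and that for $\pi$-a.e. $x$

$$
\sum_{l\ge k}f_l(x)\le2\cdot16^{-k},\qquad k\ge1 .
\tag{9}
$$

The uniformity in $x$ is the main point. A tour through a remote state may be very long, but the state is then close to the top of that tour. Locating a cluster by its largest member is a familiar device in extreme value theory (O'Brien, 1987).

Let $p_k=2^{-k-1}$ for $k\ge0$. By (9), $f_0\ge7/8$ and $f_k\le p_k/2$ for $k\ge1$. Hence

$$
e_0(x)=\frac{p_0}{f_0(x)},\qquad e_k(x)=\frac{p_k-f_k(x)}{f_0(x)}\quad(k\ge1)
$$

are nonnegative and sum to one. They will be used to complete layer $k$ to a multiple of $\pi$ with states borrowed from layer $0$.

In appendix C we find constants $c_k>0$ and distributions $H_k$, depending only on $H$, such that

$$
H=\sum_{k\ge0}p_kc_kH_k,\qquad\int t\,H_k(dt)=\frac1{c_k} .
\tag{10}
$$

We also show there that $c:=\sum_kc_k$ is finite if and only if (5) holds. A convenient example, with all moments finite, takes $H_k$ to be the point mass at $1/c_k=(1-\log2)(k+1)(k+2)$. Then $c=1/(1-\log 2)$.

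Set $\Delta=2wcM$. The following rule retains at most one state from a tour.

1. Draw $k\ge0$ with probability $c_k/c$. Independently, draw $j$ uniformly from $\{1,\dots,2w\}$.
2. If $j\le w$ and the tour has a state $x$ of rank $j$, retain it with probability $e_k(x)$.
3. If $j>w$, $k\ge1$ and the tour has a state of rank $(k-1)w+j$, retain it.
4. If a state was retained, draw $\omega\sim H_k$ and give the state weight $\Delta\omega$.

To thin the original chain, choose $J$ uniformly from $\{1,\dots,M\}$ and apply the rule independently to each tour of the skeleton $X_J,X_{J+M},X_{J+2M},\dots$.

**Theorem 1.** *If (5), (6) and (7) hold, then this procedure is an unbiased exact thinning with weight distribution $H$, spacing $\Delta=2wcM$ and density $1/\Delta$.*

*Proof.* Fix $J$ and consider one tour. Step 2 examines layer $0$ and step 3 examines layer $k$. By (8), the probability of drawing $k$ and retaining a state in $D$ is

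$$
\frac{c_k}{c}\cdot\frac1{2wq}\int_D\big[f_0e_k+f_k1(k\ge1)\big]\,d\pi=\frac{p_kc_k}{2wcq}\,\pi(D).
$$

It follows from (10) that the tour yields a state with probability $1/(2wcq)$. Given that it does, the state and $\omega$ have joint distribution $\pi\otimes H$. Tours are independent, so the retained pairs are independent with distribution $\pi\otimes H$. This holds for each value of $J$, and hence unconditionally. A tour spans $M/q$ steps of $P$ on average, so the strong law gives density $1/(2wcM)$.

To verify (3), mark all $M$ skeletons so that each is a split chain. For example, the marks for different skeletons may be drawn independently given the trajectory. Let $\mathcal G$ be generated by the trajectory and all the marks, and take $J$ independent of $\mathcal G$. Let $B$ be the set of times which precede the first regeneration of their own skeleton. This set is finite, and $A_i=0$ for $i\in B$.

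If $i\notin B$, its skeleton is chosen with probability $1/M$. When $i$ is in layer $0$,

$$
E[A_i\mid\mathcal G]=\frac1M\sum_{k\ge0}\frac{c_k}{c}\cdot\frac{e_k(X_i)}{2w}\cdot\frac{\Delta}{c_k}=\sum_{k\ge0}e_k(X_i)=1 .
$$

When $i$ is in layer $k\ge1$,

$$
E[A_i\mid\mathcal G]=\frac1M\cdot\frac{c_k}{c}\cdot\frac1{2w}\cdot\frac{\Delta}{c_k}=1 .\qquad\square
$$

Let $g$ take values in a separable Banach space and let $\Phi\ge0$ be continuous and convex. Jensen's inequality and (4) give

$$
E\,\Phi\Big(\sum_{i\le n,\ i\notin B}g(X_i)\Big)\le E\,\Phi\Big(\Delta\sum_{j\le N_n}\omega_jg(Y_j)\Big)\le E\max_{0\le N\le\lceil n/M\rceil}\Phi\Big(\Delta\sum_{j\le N}\omega_jg(Y_j)\Big).
\tag{11}
$$

The last expression involves only independent random variables.

### 2.2 Chains which can be thinned

**Theorem 2.** *Let $P$ be Harris ergodic, fix an initial distribution, and let $H$ satisfy (5). The following are equivalent.*

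*(a) $P$ has a spectral gap.*

*(b) There is an unbiased exact thinning with weight distribution $H$ and positive density.*

*(c) There is an exact thinning with $\Pr(\limsup_n N_n/n>0)>0$.*

*If $P$ is reversible, each of these is equivalent to geometric ergodicity.*

*Proof.* Put $\beta(m)=\int\|P^m(x,\cdot)-\pi\|_{TV}\,\pi(dx)$. Harris ergodicity gives $\beta(m)\to0$. Under (a) we can therefore choose $m$ with

$$
\|P^m-\Pi\|\le10^{-1}\quad\text{and}\quad\beta(m)\le10^{-3}.
\tag{12}
$$

In appendix B we show that (6) and (7) then hold with $M=2m$ and $\rho=1/4$. Theorem 1 gives (b), with $\Delta=16cm$. Clearly (b) implies (c).

Assume (c), and choose $\delta>0$ such that $\limsup_nN_n/n\ge\delta$ with positive probability. Fix a measurable set $D$. Whenever $Y_j\notin D$ and $Y_{j+1}\in D$, the chain enters $D$ between times $i_j$ and $i_{j+1}$. Thus

$$
\#\{i<n:X_i\notin D,\ X_{i+1}\in D\}\ \ge\ \#\{j<N_n:Y_j\notin D,\ Y_{j+1}\in D\}.
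$$

Divide by $n$ and apply the ergodic theorem to both $(X_i)$ and $(Y_j)$. This gives

$$
\int_{D^c}P(x,D)\,\pi(dx)\ge\delta\,\pi(D)\pi(D^c).
\tag{13}
$$

The constant $\delta$ does not depend on $D$. In appendix B we show that (13) and $\beta(m)\to0$ imply (a). The last assertion follows from the equivalence recalled in section 1. $\square$

### 2.3 Unknown retention probabilities

The functions $f_k$ are rarely available, so the probability in step 2 cannot be evaluated. However, it is enough to simulate an event with that probability. We use the following Bernoulli factory (Huber, 2016). If $\kappa>1$ is known and $\kappa p\le1/2$, then a coin with success probability $\kappa p$ can be generated from independent coins with unknown success probability $p$, using at most $19\kappa$ of them on average.

**Theorem 3.** *Let $P$ be reversible, and suppose (5), (6) and (7) hold with $s=u$. Suppose that $M$ and $\rho$ are known, that $U$ can be evaluated, and that we can simulate the split chain from any state as well as the distributions $(c_k/c)$ and $H_k$. Then the thinning of Theorem 1 can be carried out with no further information about $P$ or $\pi$. After the first regeneration, the expected number of transitions of $P$ per retained state, including all auxiliary simulation, is at most $32\Delta$.*

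*Proof.* Given $Z_0=x$, the past and future of the stationary split chain are independent. Since $R^*=R$, the two parts of the tour on either side of position $0$, read away from that position, have the same distribution. So run two independent split chains from $x$, each until its first regeneration, and join them at $x$. The layer of the joining position equals $k$ with probability $f_k(x)$. Call this experiment a *trial*. A trial supplies either an $f_k(x)$-coin or a $(1-f_0(x))$-coin.

Now write

$$
e_k(x)=2^{-k}\cdot\Big(1-1(k\ge1)\frac{f_k(x)}{p_k}\Big)\cdot\frac1{2f_0(x)} .
$$

We flip independent coins for the three factors in order and stop at the first failure. The first needs no trials. For $k\ge1$ the second needs at most $19\cdot2^{k+1}$ trials on average, because $f_k/p_k\le1/2$. For the third we use a geometric series, as in Lee et al. (2014):

$$
\frac1{2f_0}=\sum_{l\ge0}2^{-l-1}\,[2(1-f_0)]^l .
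$$

Draw $l$ with probability $2^{-l-1}$ and require $l$ successes from coins with probability $2(1-f_0)\le1/4$. The mean of $l$ is one, so this takes at most $38$ trials on average. Altogether, step 2 uses on average at most $38$ trials if $k=0$, and at most $2^{-k}(19\cdot2^{k+1}+38)\le57$ trials if $k\ge1$.

A trial from $x$ takes $2\sum_{l\ge0}R^l1(x)$ steps of the split chain on average. Appendix A shows that $\|R\|\le\rho$, so the $\pi$-integral of this quantity is at most $2/(1-\rho)$. By (8), the probability that step 2 examines a state in $D$ is at most $\pi(D)/(2wq)$. Wald's identity therefore bounds the expected number of auxiliary steps per tour by

$$
\frac{57}{w(1-\rho)q}\le\frac{31}{q},
$$

where we used $(w/2)(1-\rho)\ge1-\rho^{w/2}\ge15/16$.

The tour itself takes $1/q$ steps on average, and each step consists of $M$ transitions of $P$. The number of tours needed to retain one state is geometric with mean $2wcq$. A second application of Wald's identity gives the bound $(32M/q)(2wcq)=32\Delta$. $\square$

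The hypotheses of Theorem 3 follow from the usual drift and minorization conditions. Suppose that $V:\mathsf X\to[0,\infty)$, $0<\rho_0<1$, $L>0$, $\epsilon>0$, $T>L/(1-\rho_0)$, and that for some probability measure $\nu$

$$
PV\le\rho_0V+L,\qquad P^{M_0}(x,\cdot)\ge\epsilon\nu(\cdot)\quad\text{for }x\in C:=\{V\le T\}.
\tag{14}
$$

Let $r(x,z)\in[0,1]$ be the associated regeneration probability (Mykland et al., 1995), defined by $r(x,z)P^{M_0}(x,dz)=\epsilon1_C(x)\nu(dz)$.

**Corollary 1.** *Let $P$ be reversible and satisfy (14) with known constants. Suppose that $P$ can be simulated, that $V$ and $r$ can be evaluated, and that $H$ is as in Theorem 3. Then, from any starting state, an unbiased exact thinning can be simulated with a finite expected number of transitions per draw.*

*Proof.* The drift condition gives $\pi(V)\le L/(1-\rho_0)$ (Meyn and Tweedie, 2009, Theorem 14.3.7). Hence $\pi(C)\ge1-L/\{(1-\rho_0)T\}>0$. Since $\pi\ge\epsilon\pi(C)\nu$, the measure $\nu$ has a bounded density $v$ with respect to $\pi$.

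Take $M=2M_0$. From $x$, run $M_0$ steps to $z$ and $M_0$ more steps to $y$. Declare a regeneration with probability $r(x,z)r(y,z)$. By reversibility,

$$
\pi(dz)P^{M_0}(z,dy)\,r(y,z)=\epsilon1_C(y)\pi(dy)\,v(z)\pi(dz).
$$

The regenerating part of $P^M(x,dy)$ is therefore $\epsilon^2\pi(v^2)1_C(x)1_C(y)\pi(dy)$. Thus (6) holds with $s=u$, and we can simulate the split chain. As $\pi(v^2)\ge1$, the probability of regeneration from any $x\in C$ is at least

$$
\delta=\epsilon^2\Big[1-\frac{L}{(1-\rho_0)T}\Big].
$$

Put $\rho_1=\rho_0^M$ and $L_1=(1-\rho_1)L/(1-\rho_0)$, so that $P^MV\le\rho_1V+L_1$. Let $\eta=\delta/(2L_1)$ and $U=1+\eta V$. Then

$$
RU\le1-\delta1_C+\eta(\rho_1V+L_1).
$$

Considering $C$ and its complement separately, we find that $RU\le\rho U$ everywhere, with

$$
\rho=\max\Big\{1-\frac\delta2,\ \frac{1+\eta L_1+\eta\rho_1T}{1+\eta T}\Big\}<1 .
\tag{15}
$$

So Theorem 3 applies. From $x$, the mean number of split steps up to the first regeneration is $\sum_lR^l1(x)\le U(x)/(1-\rho)$. Also $EU(X_J)<\infty$ by (14). The initial delay therefore has finite mean. $\square$

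**Corollary 2.** *Assume (2), and let $H$ satisfy (5). For any positive selection probabilities, the RSGS for (1) has an unbiased exact thinning with weight distribution $H$ and positive density. If the selection probabilities are equal and $H$ is as in Theorem 3, the thinning can be simulated from any starting state with a finite expected number of Gibbs updates per draw. The normalizing constant of the posterior is not needed.*

*Proof.* Johnson and Jones (2015, Theorems 1 and 2) show that the RSGS is Harris ergodic and geometrically ergodic, so the first claim follows from Theorem 2. For equal selection probabilities, their proofs give an explicit continuous $V\ge0$ with compact level sets, and explicit constants with $PV\le\rho_0V+L$. Take $T>L/(1-\rho_0)$ and $C=\{V\le T\}$.

Let $M\in\{3,4\}$ be the number of blocks. Let $h(x'\mid x)$ be the transition density of one sweep through the blocks in a fixed order, and let $\tilde\pi$ be the unnormalized posterior density. Both are explicit, positive and continuous. Hence there is $\epsilon>0$ such that $h(x'\mid x)\ge\epsilon\tilde\pi(x')$ on $C\times C$.

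Run $M$ steps from $x$ to $x'$. If the blocks were selected in the fixed order and $x,x'\in C$, declare a regeneration with probability $\epsilon\tilde\pi(x')/h(x'\mid x)$. The regenerating part of $P^M$ is

$$
M^{-M}\epsilon\,1_C(x)1_C(x')\,\tilde\pi(x')\,dx' ,
$$

so (6) holds with $s=u$. Let $\delta$ be any positive lower bound for $M^{-M}\epsilon\int_C\tilde\pi$. Now define $U$ and $\rho$ as in (15) and finish as in Corollary 1. $\square$

**Proposition 1.** *There is a nonreversible geometrically ergodic chain satisfying (14), with a state $0$, for which the following holds. Suppose an algorithm starts at $0$, obtains new states only by simulating transitions from states it already has, and returns one of these states with distribution $\pi$. Then its expected number of transitions is infinite.*

*Proof.* The states are $0$ and the pairs $(l,j)$ with $1\le j\le l$. From $0$, the chain stays put with probability $1/2$ and moves to $(l,l)$ with probability $2^{-l-1}$. From $(l,j)$ it moves to $(l,j-1)$, where $(l,0)$ means $0$.

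With $V(l,j)=(3/2)^j$ and $V(0)=1$, we have $PV\le\frac23V+2$. Moreover, $P^{M_0}(x,\{0\})\ge2^{-M_0}$ whenever $V(x)\le(3/2)^{M_0}$. Thus (14) holds and the chain is geometrically ergodic. Its invariant distribution is $\pi(0)=1/2$ and $\pi(l,j)=2^{-l-2}$.

The algorithm must return a state with first coordinate $l$ with probability $l2^{-l-2}$. If it uses $N$ transitions, it sees such a state with probability at most $2^{-l-1}EN$. Hence $EN\ge l/2$ for every $l$. $\square$

### 2.4 Weights which can be used

Consider the distribution on $\mathbb Z_+^2$ which gives mass $2^{-j-1}$ to the point $(\lceil j/2\rceil,\lfloor j/2\rfloor)$ for $j\ge0$. It belongs to a family studied by Tan et al. (2013). Identify each point with its index $j$. The two-component RSGS with equal selection probabilities moves from $j$ to $j+1$ with probability $1/6$, moves from $j\ge1$ to $j-1$ with probability $1/3$, and otherwise stays put. It is reversible. It is also geometrically ergodic, since $V(j)=(3/2)^j$ satisfies $PV(j)=\frac{35}{36}V(j)$ for $j\ge1$.

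**Theorem 4.** *If this RSGS has an unbiased exact thinning with weight distribution $H$, for some spacing and some initial distribution, then $H$ satisfies (5). Consequently, (5) is necessary and sufficient for $H$ to be a possible weight distribution for every reversible, Harris ergodic and geometrically ergodic chain.*

*Proof.* We first show that for every nonnegative $\varphi$ with $\bar\varphi:=E\varphi(Y_1,\omega_1,Y_2)<\infty$,

$$
\frac1nE\sum_{j\le N_n}\varphi(Y_j,\omega_j,Y_{j+1})\to\frac{\bar\varphi}{\Delta}.
\tag{16}
$$

The sequence $\zeta_j=\varphi(Y_j,\omega_j,Y_{j+1})-\bar\varphi\,\omega_j$ is stationary and ergodic with mean zero. Hence $n^{-1}\max_{N\le n}|\sum_{j\le N}\zeta_j|\to0$ almost surely. The convergence also holds in $L^1$, by domination by the uniformly integrable averages $n^{-1}\sum_{j\le n}|\zeta_j|$. Now $N_n\le n$, and (3) gives $\Delta E\sum_{j\le N_n}\omega_j=n-o(n)$. This proves (16).

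Appendix C provides numbers $t_k>0$, $k\ge1$, such that $E[\omega1(\omega>t_k)]\le2^{-k}$ and such that (5) is equivalent to $\sum_k1/t_k<\infty$.

Fix $l\ge1$ and put $D=\{2l+1,2l+2,\dots\}$. A *high sojourn* is a maximal interval of time spent in $D$ which is entered from $2l$ and reaches $3l$. Let $S_n$ count the high sojourns which lie in $\{1,\dots,n\}$ and avoid $B$. By the ergodic theorem and the gambler's ruin formula,

$$
\frac{ES_n}{n}\to\sigma:=\frac{2^{-2l-1}}6\cdot\frac1{2^l-1}\ \ge\ \frac{2^{-3l}}{12}.
$$

For $0\le k<l$, every high sojourn has a first visit to $3l-k$. Let $S_{n,k}$ be the number of these $S_n$ visits which are retained. The visits are determined by $\mathcal G$, and each has conditional expected weight one. Splitting the weights at $\Delta t_{k+4}$ gives

$$
ES_n\le\Delta t_{k+4}\,ES_{n,k}+\Delta E\sum_{j\le N_n}\omega_j1(\omega_j>t_{k+4},\ Y_j=3l-k).
$$

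By (16), the last term divided by $n$ has limit at most $2^{-k-4}2^{-3l+k-1}\le\sigma/2$. Therefore

$$
\liminf_n\frac{ES_{n,k}}n\ge\frac{\sigma}{2\Delta t_{k+4}} .
\tag{17}
$$

On the other hand, the states retained during one sojourn are consecutive terms of $(Y_j)$, and all of them lie in $D$. Hence

$$
\sum_{k<l}S_{n,k}\le S_n+\sum_{j\le N_n}1(Y_j\in D,\ Y_{j+1}\in D).
$$

Since $\pi(D)^2=2^{-4l-2}\le3\cdot2^{-l}\sigma$, it follows from (16) and (17) that

$$
\sum_{k<l}\frac1{t_{k+4}}\le2\Delta+6\cdot2^{-l}.
$$

Letting $l\to\infty$ proves (5). Sufficiency is contained in Theorem 2. $\square$

## 3 Discussion

Geometric ergodicity is usually valued because it lets results for random samples be proved again for Markov chains, one at a time. Examples include bounds for Vapnik–Chervonenkis classes (Bertail and Portier, 2019), for classes with controlled bracketing entropy (Deb and Mukherjee, 2024), and for functions with values in $L^p$ spaces (Naor et al., 2020). Those papers work under various dependence assumptions. For Harris ergodic chains with a spectral gap, Theorem 2 supplies a single coupling with a random sample, which does not depend on the function being estimated. Inequality (11) then applies to every norm and every nonnegative continuous convex loss.

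Two cautions apply to the algorithm. First, although $Y_1,\dots,Y_N$ is an exact random sample for each fixed $N$, the count $N_n$ is not independent of $(Y_j)$. A user who wants an exact sample should fix the number of draws rather than the running time. Second, the spacing is of order $M/(1-\rho)$, and the value of $\rho$ in (15) can be extremely close to one. We have not shown that Corollary 2 is practical for large $K$. The best possible density lies between $1/(16cm)$, with $m$ as in (12), and the largest $\delta$ for which (13) holds for all $D$. We do not know its exact order.

The existence result extends to other scans. Chlebicka et al. (2025) proved that if the random scan Gibbs sampler has a spectral gap, then so does every deterministic scan. The deterministic scans for (1) have positive transition densities and are Harris ergodic, so under (2) they also admit unbiased exact thinnings. The advantage of the random scan lies in the algorithm. Reversibility makes a single drift calculation control both directions of time, and it allows the past of a tour to be simulated by running the sampler forward.

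## A Conditional Probabilities for the Proof of Theorem 1

We begin with Schur's test. For real $v\in L^2(\pi)$, the Cauchy–Schwarz inequality and (7) give

$$
(Rv)^2\le RU\cdot R(v^2/U)\le\rho\,U\,R(v^2/U).
$$

Integrating, $\pi((Rv)^2)\le\rho\,\pi(v^2R^*U/U)\le\rho^2\pi(v^2)$. Thus $\|R\|\le\rho$. In particular $\pi(R^l1)\le\rho^l$, so the tour containing position $0$ in the two-sided stationary split chain is finite.

After a regeneration, the state has distribution $u\,d\pi/\pi(u)$. The probability of regeneration from $z$ is $s(z)\pi(u)$. So the distribution of a tour, restricted to tours of length $l$, is

$$
\Gamma_l(dz_1,\dots,dz_l)=u(z_1)\pi(dz_1)R(z_1,dz_2)\cdots R(z_{l-1},dz_l)\,s(z_l).
$$

In the stationary chain, consider the event that position $0$ is the $i$th position of a tour of length $l$. On this event the distribution of the tour is $\pi(s)\,\Gamma_l\,\pi(u)=q\Gamma_l$. Summing over $1\le i\le l<\infty$ shows that the mean tour length is $1/q$. Restricting the sum to the cases where position $i$ is in layer $k$ and $z_i\in D$ gives (8).

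To prove (9), condition on $Z_0=x$. Let $N^+$ and $N^-$ be the numbers of later and earlier positions in the tour at which $U\ge U(x)$. By (7), for $\pi$-a.e. $x$,

$$
W_i=U(Z_i)\,1(\text{no regeneration between }0\text{ and }i),\qquad i\ge0,
$$

is a nonnegative supermartingale with $EW_i\le\rho^iU(x)$. If $N^+\ge j\ge1$, then $W_i\ge U(x)$ for some $i\ge j$. The maximal inequality gives

$$
\Pr(N^+\ge j\mid Z_0=x)\le\frac{EW_j}{U(x)}\le\rho^j .
$$

The same argument with $R^*$ gives the same bound for $N^-$. The rank of position $0$ is at most $1+N^++N^-$. If it exceeds $kw$, then $N^+$ or $N^-$ is at least $kw/2$. This has conditional probability at most $2\rho^{kw/2}\le2\cdot16^{-k}$, which is (9).

## B Operator Bounds for the Proof of Theorem 2

**From (12) to (6) and (7).** Let $p(x,\cdot)$ be a jointly measurable density of the absolutely continuous part of $P^m(x,\cdot)$ with respect to $\pi$, and let $\bar p=\min(p,1)$. Define

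$$
\alpha(x)=1-\int\bar p(x,z)\,\pi(dz),\qquad\alpha'(y)=1-\int\bar p(z,y)\,\pi(dz).
$$

Then $\alpha(x)=\|P^m(x,\cdot)-\pi\|_{TV}$, and so $\pi(\alpha)=\pi(\alpha')=\beta(m)$. Since $ab\ge a+b-1$ for $a,b\in[0,1]$,

$$
P^{2m}(x,dy)\ge\Big[\int\bar p(x,z)\bar p(z,y)\,\pi(dz)\Big]\pi(dy)\ge\big(1-\alpha(x)-\alpha'(y)\big)_+\,\pi(dy).
$$

For $a,b\in[0,1/2]$ we have $1-a-b\ge(1-2a)(1-2b)$. Hence (6) holds with $M=2m$, $s=(1-2\alpha)_+$ and $u=(1-2\alpha')_+$. Moreover, $q\ge1-4\beta(m)$.

The function $1-s(x)u(y)$ takes values in $[0,1]$ and has integral $1-q$ under $\pi\otimes\pi$. The corresponding integral operator therefore has Hilbert–Schmidt norm at most $\sqrt{1-q}$. Consequently

$$
\|R\|\le\|P^{2m}-\Pi\|+\sqrt{1-q}\le0.01+\sqrt{0.004}<\frac18 .
$$

We now use the standard series from the converse to Schur's test (see Gagliardo, 1965):

$$
U=\sum_{j\ge0}4^j(R+R^*)^j1 .
$$

It converges in $L^2(\pi)$ and satisfies $U\ge1$ and $(R+R^*)U=(U-1)/4$. After redefining $U$ on a null set, (7) holds with $\rho=1/4$.

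**From (13) to a spectral gap.** Let $P^*$ be the time reversal of $P$. By invariance, the reversible kernel $(P+P^*)/2$ also satisfies (13). For a reversible kernel, (13) implies a Poincaré inequality with constant $\delta^2/8$ (Lawler and Sokal, 1988, Theorem 2.1). Thus, for all real $v\in L^2(\pi)$,

$$
\langle v,(I-P)v\rangle\ge\frac{\delta^2}8\,\mathrm{Var}_\pi(v).
\tag{18}
$$

Suppose there is no spectral gap. Then $P$ has spectral radius one on the complex mean-zero subspace of $L^2(\pi)$. Boundary points of the spectrum are approximate eigenvalues. So there are a number $z$ with $|z|=1$ and mean-zero unit vectors $v_n$ such that $\|Pv_n-zv_n\|\to0$. Since

$$
\langle|v_n|,P|v_n|\rangle\ge|\langle v_n,Pv_n\rangle|\to1,
$$

(18) shows that $\mathrm{Var}_\pi(|v_n|)\to0$. Hence $|v_n|\to1$ in $L^2(\pi)$.

Put $\tilde v_n=v_n/|v_n|$, with $\tilde v_n=1$ where $v_n=0$. Then $|\tilde v_n|=1$ and $\|v_n-\tilde v_n\|\to0$. For each fixed $m$,

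$$
1=\lim_n\|(P^m-\Pi)v_n\|^2=\lim_n\|(P^m-\Pi)\tilde v_n\|^2\le4\int\|P^m(x,\cdot)-\pi\|_{TV}^2\,\pi(dx)\le4\beta(m).
$$

This contradicts $\beta(m)\to0$.

## C Components of $H$

Let $H^*(dt)=tH(dt)$, which is a probability measure. For $0<v<1$ put

$$
\tau(v)=\inf\{t>0:H^*((t,\infty))\le v\}.
$$

The function $\tau$ is positive and nonincreasing, and it maps the uniform distribution to $H^*$. Moreover, $\tau(v)\le t$ if and only if $H^*((t,\infty))\le v$.

The interval $I_k=(2^{-k-1},2^{-k})$ has length $p_k$. Define

$$
c_k=\frac1{p_k}\int_{I_k}\frac{dv}{\tau(v)} .
$$

Each $c_k$ is finite, because $\int_0^1dv/\tau(v)=\int t^{-1}H^*(dt)=1$. Let $H_k$ be the distribution of $\tau(v)$ when $v$ has density $1/\{p_kc_k\tau(v)\}$ on $I_k$. Then $H_k$ has mean $1/c_k$, and for measurable $\varphi\ge0$

$$
\sum_kp_kc_k\int\varphi\,dH_k=\int_0^1\frac{\varphi(\tau(v))}{\tau(v)}\,dv=\int\varphi\,dH .
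$$

This proves (10).

For $k\ge1$ put $t_k=\tau(2^{-k})$. Then $E[\omega1(\omega>t_k)]\le2^{-k}$ and $1/t_{k+1}\le c_k\le1/t_k$. So $c<\infty$ if and only if $\sum_k1/t_k<\infty$. Finally,

$$
\sum_{k\ge1}\frac1{t_k}=\int_0^\infty\frac{\#\{k\ge1:t_k\le t\}}{t^2}\,dt=\int_{t_1}^\infty\frac{\big\lfloor-\log_2E[\omega1(\omega>t)]\big\rfloor}{t^2}\,dt ,
$$

and the last integral is finite if and only if (5) holds.
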